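# Mode or Antimode: The Exact Bandwidth Threshold for Local Linear Modal Regression with Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional mode can be estimated by minimizing a difference quotient, with step $b$, of local linear regression quantiles. We prove that this estimator has a sharp phase transition. Let $N$ be the expected number of curves in the smoothing ball. Above a critical value of $Nb/\log(1/b)$, the estimator converges in probability to the mode. Below it, the estimator converges to the antimode, the least likely value in the search range. The critical value is an explicit constant for regularly varying small-ball probabilities. For processes such as Brownian motion, it is the square of a diverging effective dimension $\kappa$. We assume that the conditional density depends regularly on the distance to the target curve and that $c\log N\le Nb\le N^{1-c}$. In the second case we also need a kernel that is positive at the boundary, $Nb\gg\log N$ and $N\gg\kappa^2\log N$. A simple change in the choice of the quantile level restores consistency. The main tool is an Erdős–Rényi law for the spacings of regression quantiles with a fixed number of regressors. For bounded continuous designs, this law also gives the exact spacing at which regression quantiles stop crossing.

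**Keywords:** functional statistics; conditional mode; quantile regression; quantile crossing; Erdős–Rényi law; small-ball probability

**MSC:** 62G08; 62G20; 62G30; 62R10; 60F10

## 1. Introduction

The conditional mode is a standard predictor in nonparametric functional statistics, where it is usually obtained by maximizing a kernel estimator of the conditional density [1,2]. Another route uses the fact that the quantile function is flattest at the mode. Without covariates, this leads to the shortest-spacing estimator of [3]. The idea was carried over to linear quantile regression in [4], and a smoothed version was studied in [5].

Almulhim, Alamari, Laksaci and Kaid [6] combined this route with the functional local linear fit of [7]. Their proof divides a uniform bound on the quantile estimator by the step $b$ of the difference quotient. The resulting rate is informative only when $Nb^2/\log n\to\infty$, where $N$ is the local sample size, although their bandwidth condition is only $Nb/\log n\to\infty$. They also require a limiting design matrix to be invertible. This matrix is singular for Brownian motion and similar processes. It therefore remained unknown when the method finds the mode, particularly for infinite-dimensional covariates.

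The answer is tied to quantile crossing. Fitted regression quantiles are monotone in the level at the centroid of the design [8], but need not be monotone elsewhere. Sufficient conditions for monotonicity along a grid were given in [9], and [10] obtained a Gaussian approximation accurate up to logarithmic factors. Neither result locates the threshold for crossing. For ordinary sample quantiles, which never cross, extreme spacings obey laws of Erdős–Rényi type [11–13].

We prove such a law for weighted regression quantiles with a fixed number of regressors (Theorem 2). Under the regularity and bandwidth conditions of Section 3, it gives the exact consistency threshold for the estimator of [6], and shows that the estimator converges to the antimode below that threshold (Theorem 1). With a Brownian covariate, this can happen at the bandwidths that balance the rate in [6]. For bounded continuous designs we also obtain the exact crossing threshold of ordinary regression quantiles (Corollary 1).

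Section 2 defines the estimators and Section 3 gives the results. Section 4 discusses their scope, and Section 5 evaluates the threshold in examples. Theorem 2 is proved in Appendix A.

## 2. The Conditional Mode and Its Quantile-Based Estimators

Let $(F_i,R_i)$, $i\le n$, be independent copies of $(F,R)$, where $F$ lies in a semi-metric space $(\mathcal H,m)$ and $R$ is real. Fix a curve $\mathfrak F$ and put
$$m_i=m(F_i,\mathfrak F),\qquad \alpha(r)=\mathbb P(m_1<r).$$
Let $d(\cdot|\mathfrak F)$ be the conditional density of $R$ and $QR_q$ its $q$-quantile. Fix a nondegenerate compact interval $I\subset(0,1)$, and let $S=[QR_{\min I},QR_{\max I}]$. The quantile derivative is
$$\sigma(q)=1/d(QR_q|\mathfrak F).$$
A *mode* is a maximizer of $d(\cdot|\mathfrak F)$ on $S$. An *antimode* is a minimizer.

Let $L_q(y)=y(q-\mathbf 1_{y<0})$. For a kernel $K$ and a bandwidth $h=h_n$, let $(\hat A_q,\hat B_q)$ be a basic solution of
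$$\min_{A,B}\sum_{i=1}^nL_q(R_i-A-Bm_i)K(m_i/h).$$
With $b=b_n$, the estimator of [6] is
$$\widehat{MR}=\hat A_{\hat q},\qquad \hat q\in\arg\min_{q\in I}\hat\sigma(q),\qquad \hat\sigma(q)=\frac{\hat A_{q+b}-\hat A_{q-b}}{2b}.$$
The minimum is attained because there are finitely many basic solutions.

We also consider a centred version. Let $\bar m$ be the kernel-weighted mean of the $m_i$, and let $\tilde q$ minimize over $I$ the same difference quotient of $\hat A_q+\hat B_q\bar m$. Set $\widetilde{MR}=\hat A_{\tilde q}$.

## 3. Main Results

The letters $c,C$ denote positive constants that do not depend on $n$. Put $N=n\alpha(h)$.

**(H1)** $\alpha(r)>0$ for $r>0$, and one of the following holds as $h\to0$.

- **Case (F).** $\alpha(uh)/\alpha(h)\to u^\nu$ for all $u\in(0,1)$, where $0<\nu<\infty$.
- **Case (I).** $\log\alpha$ is concave near $0$, and there is $\kappa(h)\to\infty$ with $\alpha(h-uh/\kappa(h))/\alpha(h)\to e^{-u}$ for all $u>0$.

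**(H2)** For small $r\ge0$, the law of $R$ given $m(F,\mathfrak F)=r$ has distribution function $D^{[r]}$ and a density $d^{[r]}$ that is bounded by $C$ and $C$-Lipschitz. Here $d^{[0]}=d(\cdot|\mathfrak F)$ is positive on $S$, and for some $a\in(0,1]$,
$$\|D^{[r]}-D^{[r']}\|_\infty+\|d^{[r]}-d^{[r']}\|_\infty\le C|r^a-r'^a|.$$

**(H3)** $K$ is positive and uniformly continuous on $[0,1)$, and zero elsewhere. In case (I), $K(1-)>0$.

**(H4)** $h\to0$, $N\to\infty$ and $c\log N\le Nb\le N^{1-c}$. In case (I), also $Nb/\log N\to\infty$ and $\kappa(h)^2\log N/N\to0$.

Case (F) describes a covariate of local dimension $\nu$. Case (I) describes the infinite-dimensional situation in which the neighbours of $\mathfrak F$ lie in a thin shell at the boundary of the ball [14,15]. Condition (H2) makes precise the working hypothesis of [6] that the conditional law varies regularly with the distance.

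In case (F), let $\Delta$ have distribution function $u^\nu$ on $[0,1]$, and define
$$J=\inf_{y>0}\ \sup_{\theta_0,\theta_1}\ \mathbb E\Big[K(\Delta)(\theta_0+\theta_1\Delta)-y\Delta\big(e^{K(\Delta)(\theta_0+\theta_1\Delta)}-1\big)\Big].\tag{1}$$
We shall see that $0<J<\infty$. Put
$$\tau_n=\frac{Nb}{c_n^*\log(1/b)},\qquad c_n^*=\begin{cases}1/(2J)&\text{in case (F)},\\ \kappa(h)^2&\text{in case (I)}.\end{cases}$$

**Theorem 1.** *Assume (H1)–(H4).*

*(a) If $\liminf\tau_n>1$, then $\mathbb P(\min_I\hat\sigma>0)\to1$ and $d(\widehat{MR}|\mathfrak F)\to\max_Sd(\cdot|\mathfrak F)$ in probability.*

*(b) If $\limsup\tau_n<1$, then $\mathbb P(\min_I\hat\sigma<0)\to1$ and $d(\widehat{MR}|\mathfrak F)\to\min_Sd(\cdot|\mathfrak F)$ in probability.*

*(c) Whatever the behaviour of $\tau_n$, $d(\widetilde{MR}|\mathfrak F)\to\max_Sd(\cdot|\mathfrak F)$ in probability.*

*If the mode in (a) and (c), or the antimode in (b), is unique, then the estimator converges to it in probability.*

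Theorem 1 rests on a general result. Let $(z_i,Y_i)$, $i\le N$, be independent copies of $(z,Y)\in\mathbb R^p\times\mathbb R$. The dimension $p$ is fixed, the first coordinate of $z$ is $1$, $N=N_n\to\infty$, and the law may depend on $n$. For a weight function $w=w(z)$, let $\hat\beta(q)$ minimize $\sum_iw_iL_q(Y_i-z_i^\top\beta)$. Let $I^+\subset(0,1)$ be a compact interval containing $I$ in its interior. Write
$$\mu=\mathbb E[wz],\qquad k=2Nb,\qquad L=\log(1/b),\qquad t=\sqrt{L/k}.$$

**(C1)** $0<w\le C$, $\ \mathbb Ee^{c\|z\|}\le C$ and $\mathbb E[w^2zz^\top]\succeq c\,\mathrm{Id}$.

**(C2)** The conditional density $f(\cdot|z)$ of $Y$ is bounded by $C$ and $C$-Lipschitz. For $q\in I^+$, the equation $\mathbb E[wz\mathbf 1_{Y\le z^\top\beta}]=q\mu$ has a solution $\beta(q)$ with $\|\beta(q)\|\le C$. On the support of $z$,
$$f_q(z):=f(z^\top\beta(q)|z)\ge c,\qquad z^\top\beta'(q)\ge c.$$
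Here $\beta'(q)=H_q^{-1}\mu$, where $H_q=\mathbb E[f_qwzz^\top]$.

**(C3)** $c\log N\le k\le N^{1-c}$ and $t\to t_0\in[0,\infty)$. If $t_0>0$, then also $\|z\|\le C$ and
$$\lim_{\eta\downarrow0}\limsup_n\sup_{\|u\|=1}\mathbb P(w|z^\top u|\le\eta)=0.$$

The conditional quantiles need not be linear. Define the rate function
$$\mathcal I_q(v)=\sup_{\theta\in\mathbb R^p}\{\theta^\top\mu-\Lambda_q(v,\theta)\},\qquad 
\Lambda_q(v,\theta)=\mathbb E\Big[f_q\,|z^\top v|\big(e^{\operatorname{sgn}(z^\top v)\,w\,\theta^\top z}-1\big)\Big].$$
Let $\hat V(q)=\{\hat\beta(q+b)-\hat\beta(q-b)\}/(2b)$, and let $V(q)$ be the same quotient for $\beta$. Put
$$\hat U(q)=\frac{\hat V(q)-V(q)}t,\qquad \mathcal K_q=\{u:\ \mathcal I_q(\beta'(q)+tu)\le t^2\}.$$

**Theorem 2.** *Assume (C1)–(C3).*

*(i) $\sup_{q\in I}\operatorname{dist}(\hat U(q),\mathcal K_q)\to0$ in probability.*

*(ii) For every fixed nondegenerate interval $I_0\subset I$ and every deterministic choice of points $u_n(q)\in\mathcal K_q$, we have $\inf_{q\in I_0}\|\hat U(q)-u_n(q)\|\to0$ in probability.*

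*(iii) If $t_0=0$, then, uniformly in $q\in I$, $\mathcal K_q$ is within Hausdorff distance $o(1)$ of*
$$\{u:\ u^\top H_q\Gamma_q^{-1}H_qu\le2\},\qquad \Gamma_q=\mathbb E[f_q\,(z^\top\beta'(q))\,w^2zz^\top].$$

Thus the normalized spacings stay near the sets $\mathcal K_q$, and they fill these sets on every interval of levels.

**Corollary 1.** *Suppose that the law of $(z,Y)$ is fixed and satisfies (C1) and (C2) with $w=1$, and that the nonconstant regressors are bounded and have a joint density. For a compact set $\mathcal X\subset\mathbb R^p\setminus\{0\}$, let*
$$J(\mathcal X)=\inf\{\mathcal I_q(v):\ q\in I,\ x^\top v\le0\text{ for some }x\in\mathcal X\}.$$
*If $2b\sim\lambda\log N/N$ with $0<\lambda<\infty$, then*
$$\mathbb P\big(x^\top\hat\beta(q+b)>x^\top\hat\beta(q-b)\ \text{for all }q\in I,\ x\in\mathcal X\big)\to\begin{cases}1&\text{if }\lambda J(\mathcal X)>1,\\0&\text{if }\lambda J(\mathcal X)<1.\end{cases}$$

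The next two proofs use Theorem 2 and the deterministic properties of $\mathcal I_q$ in Lemma A1.

**Proof of Theorem 1.** *Step 1: Reduction to Theorem 2.* Given the indices with $m_i<h$, the corresponding observations are i.i.d. Their number divided by $n\alpha(h)$ tends to $1$ in probability. It therefore suffices to treat a deterministic number $N\sim n\alpha(h)$ of such observations. By passing to subsequences, we may assume that $t$ converges.

Put $\kappa=1$ in case (F) and $\kappa=\kappa(h)$ in case (I). Take
$$\zeta_i=\kappa(1-m_i/h),\quad z_i=(1,\zeta_i)^\top,\quad w_i=K(m_i/h),\quad Y_i=R_i,\quad x=(1,\kappa)^\top.$$
Then $\hat A_q=x^\top\hat\beta(q)$ and $\hat\sigma=x^\top\hat V$.

In case (F), $\zeta$ is bounded and converges in law to $1-\Delta$. In case (I), it converges to a standard exponential variable, and concavity gives $\mathbb P(\zeta>u)\le e^{-u/2}$ for $u\ge1$ and large $n$. Hence (C1) and (C3) hold.

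By (H2), the distribution function and density of $Y$ given $z$ differ from $D^{[h]}$ and $d^{[h]}$ by $O(h^a\zeta/\kappa)$. Let $Q_h$ be the quantile function of $D^{[h]}$, and take $I^+$ close to $I$. The point $(Q_h(q),0)^\top$ solves the equation in (C2) up to $O(h^a/\kappa)$. The Jacobian of that equation is Lipschitz, and is uniformly positive definite at this point. Consequently,
$$\beta(q)=(Q_h(q),0)^\top+O(h^a/\kappa),\qquad f_q(z)=1/Q_h'(q)+O(h^a\|z\|/\kappa).$$
Since $(\mathbb E[wzz^\top])^{-1}\mu=(1,0)^\top$, we also have $\beta'(q)=(Q_h'(q),0)^\top+O(h^a/\kappa)$.

Both $\|z\|$ and $\|x\|$ are at most $2\kappa$. So $1/f_q(z)$, $z^\top\beta'(q)$, $x^\top\beta'(q)$ and $x^\top V(q)$ all converge uniformly to $\sigma(q)$, and (C2) holds. Lemma A2(d) and (H4) give
$$\sup_{q\in I}|\hat A_q-QR_q|=o(1)+O_{\mathbb P}\big(\kappa\sqrt{\log N/N}\big)=o_{\mathbb P}(1).\tag{2}$$

*Step 2: The lower envelope.* We find numbers $e_n$ such that $t\|x\|=O(1+|e_n|)$ and, uniformly on $I$,
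$$x^\top V(q)+t\min_{u\in\mathcal K_q}x^\top u=e_n\sigma(q)+o(1+|e_n|).\tag{3}$$

In case (I), $t_0=0$. Moreover $H_q\to K(1-)\Sigma/\sigma(q)$ and $\Gamma_q\to K(1-)^2\Sigma$, where $\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. Since $(\Sigma^{-1})_{22}=1$, Theorem 2(iii) gives $\min_{\mathcal K_q}x^\top u\sim-\sqrt2\,\kappa\,\sigma(q)$. As $2t^2\kappa^2\sim1/\tau_n$, we may take $e_n=1-\tau_n^{-1/2}$.

In case (F) with $t_0=0$, we have $\tau_n\to\infty$, and we take $e_n=1$.

Consider case (F) with $t_0>0$. Let $\mathcal I_*$ be the rate function for $z=(1,1-\Delta)^\top$, $w=K(\Delta)$ and $f_q\equiv1$. The function $\Lambda_q$ is positively homogeneous in $v$, and $f_q\to1/\sigma(q)$. By Lemma A1(b), for every fixed $A$,
$$\min\{\mathcal I_q(v),A\}-\min\{\mathcal I_*(v/\sigma(q)),A\}\to0$$
uniformly for $q\in I$ and bounded $v$. Lemma A1(a,c) turns this into Hausdorff convergence of the level sets. Thus (3) holds with
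$$e_n=e:=\min\{x^\top v:\ \mathcal I_*(v)\le t_0^2\}.$$

Let $J_*=\inf\{\mathcal I_*(v):x^\top v\le0\}$. On the line $x^\top v=0$ we have $z^\top v=y\Delta$ for some $y$. For $y>0$, $\mathcal I_*(v)$ is the supremum in (1). Maximizing inside the expectation bounds it by $\mathbb E[y\Delta-1-\log(y\Delta)]<\infty$. For $y\le0$ it is infinite, as is seen by taking $\theta=(\theta_0,0)^\top$ with $\theta_0\to\infty$.

Hence $J_*$ is finite, and it is attained because the level sets are compact. It is positive because $\mathcal I_*$ vanishes only at $(1,0)^\top$. By Lemma A1(e), the minimizer lies on the line $x^\top v=0$. Therefore $J_*=J$.

If $t_0^2<J$, compactness gives $e>0$. If $t_0^2>J$, continuity of $\mathcal I_*$ at the minimizer gives $e<0$. Also $\tau_n\to J/t_0^2$.

In all cases, then, $\liminf e_n>0$ under (a) and $\limsup e_n<0$ under (b).

*Step 3: The selected level.* Theorem 2(i) and (3) give
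$$\hat\sigma(\hat q)\ge e_n\sigma(\hat q)-o_{\mathbb P}(1+|e_n|).$$
Apply Theorem 2(ii) on arbitrarily short intervals containing a minimizer of $e_n\sigma$, with $u_n(q)$ minimizing $x^\top u$ on $\mathcal K_q$. This gives
$$\hat\sigma(\hat q)\le\min_I(e_n\sigma)+o_{\mathbb P}(1+|e_n|).$$
Under (a), it follows that $\sigma(\hat q)\to\min_I\sigma$ in probability. Under (b), the factor $e_n$ is negative, so $\sigma(\hat q)\to\max_I\sigma$. The two inequalities also determine the sign of $\min_I\hat\sigma$. Together with (2), this proves (a) and (b).

For (c), the criterion is $\bar x^\top\hat V(q)+o_{\mathbb P}(1)$ uniformly in $q$, where $\bar x=\mu/\mathbb Ew$ is bounded. Repeat the argument with $\bar x$ in place of $x$. If $t_0=0$, then $e_n=1$. If $t_0>0$, identity (A1) gives $\mu^\top v=\mathbb E[gw(z^\top v)^2]>0$ on the compact level set of $\mathcal I_*$, so $e>0$. In both cases $\sigma(\tilde q)\to\min_I\sigma$. The last sentence of the theorem follows from (2) and compactness of $I$. $\square$

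**Proof of Corollary 1.** Here $t^2\to1/\lambda$ and $V=\beta'+o(1)$. By Lemma A1(a,b), the sets $\{(q,v):q\in I,\ \mathcal I_q(v)\le A\}$ are compact and $\min\{\mathcal I_q(v),A\}$ is jointly continuous.

If $1/\lambda<A<J(\mathcal X)$, then $\min_{x\in\mathcal X}x^\top v$ has a positive lower bound on this compact set. Theorem 2(i) gives the first limit.

If $J(\mathcal X)<1/\lambda$, continuity provides $x\in\mathcal X$, a vector $v$ with $x^\top v<0$, and an interval $I_0$ with $\sup_{q\in I_0}\mathcal I_q(v)<1/\lambda$. Theorem 2(ii) gives the second limit. $\square$

## 4. On the Scope of the Results

- **Comparison with earlier work**

For $p=1$ and $w=1$, the rate function is $f_qv-1-\log(f_qv)$. Theorem 2 then reduces to an in-probability form of known laws for sample quantiles [12,13]. For $p\ge2$, the fitted planes can cross and the spacings are no longer sums of independent exponential variables. The ellipsoid in part (iii) is what a Gaussian approximation such as [10] suggests. At spacings of order $\log N/N$, the set depends on the whole design distribution.

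In case (F), the stochastic error of $\hat\sigma$ is uniformly of order $\sqrt{\log(1/b)/(Nb)}$. The argument of [6] gives $\sqrt{\log n/(Nb^2)}$.

- **On the reversal**

The noise in $\hat\sigma(q)$ is proportional to $\sigma(q)$, so it is largest where the density is smallest. Once the noise is strong enough to produce crossings, the minimization selects the deepest crossing. In case (I), the distances occupy a shell of width $h/\kappa$, and the intercept extrapolates over $\kappa$ such widths. This explains the factor $\kappa^2$. The centred estimator avoids that extrapolation when it selects the level.

- **On the method**

The proof follows the quantile path with auxiliary planes, each computed from the responses already passed. Recursions along the levels appear in the one-step algorithm of [16] and in censored quantile regression [17]. Here the recursion keeps the responses ahead conditionally independent, which permits matching large deviation bounds.

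- **On the limitations**

Convergence is in probability rather than almost complete. We do not treat the critical case $\tau_n\to1$, steps with $Nb=o(\log N)$, a growing number of regressors, or kernels with $K(1-)=0$ in case (I).

## 5. Computation of the Threshold

### 5.1. Finite Local Dimension

For the uniform kernel, optimizing (1) over $\theta_0$ and $y$ gives
$$J=\sup_\theta\Big\{\theta\,\mathbb E\Delta-\log\frac{\mathbb E[\Delta e^{\theta\Delta}]}{\mathbb E\Delta}\Big\}.$$
For $\nu=1$, $J\approx0.229$. The transition then occurs at $Nb\approx2.18\log N$.

### 5.2. Brownian Covariate

Let $F$ be Brownian motion on $[0,1]$, with the supremum distance and $\mathfrak F=0$. Then $\alpha(r)\sim(4/\pi)e^{-\pi^2/(8r^2)}$ [18], and $\alpha$ is log-concave because Gaussian measures are log-concave [19]. So case (I) holds with $\kappa(h)=\pi^2/(4h^2)$. If $N=n^\rho$ with $0<\rho<1$, the transition occurs at
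$$Nb\sim4\rho(1-\rho)^2(\log n)^3.$$
The condition $Nb/\log n\to\infty$ is therefore not sufficient for consistency.

Now take the uniform kernel and $R=\|F\|_\infty^a+\varepsilon$, where $\varepsilon$ is an independent standard normal variable and $1/2<a\le2/3$. The rate in [6] is
$$h^{a/2}+b^{1/2}+\{\log n/(Nb^2)\}^{1/4}.$$
Its three terms are equal, and tend to zero, when $b=h^a$ and $N=h^{-4a}\log n$. For these bandwidths $h^{-2}\asymp\log n$, conditions (H1)–(H4) hold, and
$$\tau_n\asymp(\log n)^{3a/2-1}/\log\log n\to0.$$
With $I=[0.1,0.8]$, the estimator $\widehat{MR}$ converges to the first normal decile, about $-1.28$, although the mode is $0$. The centred estimator converges to $0$. The limiting design matrix is singular here, so the example shows that the invertibility assumption of [6] cannot be dropped.

## Appendix A. Proofs of the Auxiliary Results and of Theorem 2

Assume (C1)–(C3), and put $s=kt=\sqrt{kL}$. Then
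$$ts=L\asymp\log N,\qquad b\le N^{-c},\qquad t\ge N^{-1/2+c}.$$
If $t_0=0$, then $\log N=o(s)$. If $t_0>0$, then $s\asymp k\asymp\log N$. The symbol $\tilde O$ hides powers of $\log N$. All estimates are uniform in the level and hold for large $n$.

Let $\phi(y)=e^y-1-y$ and $\psi(g)=g\log g-g+1$. For $v=\beta'(q)+tu$, define
$$\Phi_q(u,\vartheta)=-\vartheta^\top H_qu-t^{-2}\,\mathbb E\big[f_q|z^\top v|\,\phi\big(t\operatorname{sgn}(z^\top v)w\vartheta^\top z\big)\big].$$
Substituting $\theta=t\vartheta$ shows that
$$\mathcal J_q(u):=\sup_\vartheta\Phi_q(u,\vartheta)=\mathcal I_q(v)/t^2.$$
Thus $\mathcal K_q=\{\mathcal J_q\le1\}$. The function $\Phi$ is concave in $\vartheta$. On bounded sets it is Lipschitz in $(q,u,\vartheta)$, uniformly in $n$.

**Lemma A1.** *For each $A\ge2$ there is $B$ such that the following hold.*

*(a) If $\mathcal J_q(u)\le A$, then $\|u\|\le B$.*

*(b) If $\|u\|\le A$, then either $\max_{\|\vartheta\|\le B}\Phi_q(u,\vartheta)>A$, or the supremum over all $\vartheta$ is attained with $\|\vartheta\|<B$. At such a maximizer, $g=\exp\{t\operatorname{sgn}(z^\top v)w\vartheta^\top z\}$ satisfies*
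$$\mathbb E[f_qgwzz^\top]v=\mu,\qquad \mathcal I_q(v)=\mathbb E[f_q|z^\top v|\psi(g)].\tag{A1}$$

*(c) For each $\epsilon>0$ there is $\delta>0$ such that every point of $\{\mathcal J_q\le1+\delta\}$ is within $\epsilon$ of $\{\mathcal J_q\le1-\delta\}$.*

*(d) If $t_0=0$, then $\mathcal J_q(u)=\frac12u^\top H_q\Gamma_q^{-1}H_qu+o(1)$ uniformly on bounded sets.*

*(e) If $t_0>0$, then $\mathcal J_q$ has no local minimum with value in $[1/A,A]$.*

**Proof of Lemma A1.** Taking $\vartheta=-\eta u/\|u\|$ with $\eta$ small and fixed gives $\mathcal J_q(u)\ge c\eta\|u\|-C\eta^2(1+t\|u\|)$. This proves (a). The identities (A1) follow from the first-order condition.

If $t_0=0$, Taylor's formula and (C1) give
$$\Phi_q=-\vartheta^\top H_qu-\tfrac12\vartheta^\top\Gamma_q\vartheta+o(1)$$
on bounded sets. The eigenvalues of $H_q$ and $\Gamma_q$ lie in $[c,C]$. Concavity now gives (b) and (d), and (c) follows.

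Suppose $t_0>0$, and work with $(v,\theta)$, where $v$ is bounded. To prove (b), suppose that the maximum of $\theta^\top\mu-\Lambda_q(v,\theta)$ over $\|\theta\|\le B$ is at most a constant $A'$ and is attained on the boundary. The gradient there is $\lambda\theta/B$ for some $\lambda\ge0$. The value is
$$\lambda B+\mathbb E[f_q|z^\top v|\psi(g)]\le A'.$$
Split according to $g<1/\Theta$, $1/\Theta\le g\le\Theta$ and $g>\Theta$, for a large $\Theta$. This gives
$$\mathbb E[f_q|z^\top v|g]\le\frac C\Theta+C\Theta\,\mathbb P(w|\theta^\top z|\le\log\Theta)+\frac{A'}{\log\Theta-1}.$$
By (C3), the right side is arbitrarily small if first $\Theta$ and then $B$ are large. This contradicts
$$c\le\|\mu\|\le\lambda+C\,\mathbb E[f_q|z^\top v|g].$$
So the maximizer is interior, and it is global by concavity.

Next let $\mathcal J_q(u)\in[1/A,A]$, with maximizer $\theta$. Then $c\le\|\theta\|\le C$ and $v\neq0$. The maximizer is unique, since (C3) gives strict concavity. By (b), the maximizer $\theta_\eta$ at $v+\eta\theta$ exists for small $\eta>0$ and tends to $\theta$.

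For bounded $y$, the function $r\mapsto|r|(e^{\operatorname{sgn}(r)y}-1)$ has slopes $e^y-1$ and $1-e^{-y}$. Each slope is $y$ times a factor in $[c,C]$. Hence, for small $\eta$,
$$\mathcal I_q(v+\eta\theta)-\mathcal I_q(v)\le\Lambda_q(v,\theta_\eta)-\Lambda_q(v+\eta\theta,\theta_\eta)\le-c\eta\|\theta\|^2.$$
So $\mathcal J_q$ decreases in some direction at a rate of at least $c_1=c_1(A)>0$. This proves (e).

For (c), take $A=2$, $\delta\le1/2$ and $\mathcal J_q(u)\le1+\delta$. Minimize
$$\max\{\mathcal J_q(u'),1-\delta\}+\tfrac12c_1\|u'-u\|$$
over $u'$. The descent property forces $\mathcal J_q(u')\le1-\delta$ at the minimizer. Comparison with $u'=u$ gives $\|u'-u\|\le4\delta/c_1$. $\square$

We now introduce
$$T=\sum_iw_iz_i,\quad G(\beta)=\sum_iw_iz_i\mathbf 1_{Y_i\le z_i^\top\beta},\quad \bar G(\beta)=\mathbb E[wz\mathbf 1_{Y\le z^\top\beta}],\quad Z=G-N\bar G.$$
The vector $G(\beta)-qT$ is a subgradient of the sample criterion.

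The map $\bar G$ is the gradient of a convex function. Its Jacobian is Lipschitz and equals $H_q$ at $\beta(q)$. So $\bar G^{-1}$ is defined, with a bounded Lipschitz derivative, on a convex neighbourhood of fixed width of the segment $I^+\mu$.

Suppose $y_-=(q-b)\mu+\tilde O(N^{-1/2})$ and $y_+-y_-=2b(\mu+ty)$, with $y$ bounded. Integrating the derivative of $\bar G^{-1}$ gives
$$\frac{\bar G^{-1}(y_+)-\bar G^{-1}(y_-)}{2b}=V(q)+tH_q^{-1}y+o(t).\tag{A2}$$

Call a point $z$ of the support *regular* if $\|z\|\le C_0\min(1/t,\log N)$. Choose $C_0$ so that every point is regular when $t_0>0$. When $t_0=0$, choose it so that
$$\mathbb E\big[\|z\|^3e^{c\|z\|/2}\mathbf 1_{z\text{ not regular}}\big]=o(t),\tag{A3}$$
with $c$ from (C1). Finally, put
$$W(\beta,r)=\sum_i\|z_i\|\,\mathbf 1\{|Y_i-z_i^\top\beta|\le r\|z_i\|/N\}.$$

**Lemma A2.** *For each $\epsilon>0$ there is $\delta\in(0,\epsilon)$ such that, with probability tending to one, the following hold for all $\beta_1,\beta_2$ in a fixed ball.*

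*(a) $\|T-N\mu\|+\|Z(\beta_1)\|\le C\sqrt{N\log N}$, and*
$$\|Z(\beta_1)-Z(\beta_2)\|\le C\{(N\|\beta_1-\beta_2\|+\log N)\log N\}^{1/2}.$$

*(b) $\|Z(\beta_1)-Z(\beta_2)\|\le\epsilon s$ whenever $\|\beta_1-\beta_2\|\le2\delta b$.*

*(c) $W(\beta_1,r)\le C(r+\log N)$ for $r\le N$. For fixed $A$, the nonregular observations contribute $o(s)$ to $W(\beta_1,Ak)$.*

*(d) For $q\in I^+$, $\|\hat\beta(q)-\beta(q)\|\le C\sqrt{\log N/N}$ and $G(\hat\beta(q))=qT+o(s)$. For $q\in I$, $\|\hat U(q)\|\le C$ and*
$$Z(\hat\beta(q+b))-Z(\hat\beta(q-b))=-sH_q\hat U(q)+o(s).\tag{A4}$$

**Proof of Lemma A2.** The density bound gives $\log\mathbb Ee^{\lambda W(\beta,r)}\le Cr\,\mathbb E[\|z\|e^{\lambda\|z\|}]$. Take a union bound over a grid of mesh $1/N$ in $\beta$ and over integer $r$. For fixed $\lambda$, with probability tending to one,
$$W(\beta,r)\le C\lambda^{-1}\big\{\log N+(r+1)\,\mathbb E[\|z\|e^{\lambda\|z\|}]\big\},\tag{A5}$$
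where $C$ does not depend on $\lambda$. The same bound holds with the sum and the expectation restricted to nonregular points. A small $\lambda$ and (A3) give (c).

The $j$-th absolute moment of a summand of $G(\beta_1)-G(\beta_2)$ is at most $C^jj!\,\|\beta_1-\beta_2\|$. Bernstein's inequality gives (a) on the grid, and (c) controls the rounding error.

If $t_0=0$, part (b) follows from (a). If $t_0>0$, use
$$\|Z(\beta_1)-Z(\beta_2)\|\le CW(\beta_1,\delta k)+C\delta k,$$
and apply (A5) with first $\lambda$ large and then $\delta$ small.

By (a), $(\beta-\beta(q))^\top(G(\beta)-qT)>0$ on a sphere of radius $C\sqrt{\log N/N}$ around $\beta(q)$. Convexity places $\hat\beta(q)$ inside it. Almost surely, no fit has more than $p$ zero residuals. Hence $\|G(\hat\beta(q))-qT\|\le C\max_i\|z_i\|$. This is $O(1)$ if $t_0>0$, and $O(\log N)$ with probability tending to one if $t_0=0$. In both cases it is $o(s)$.

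On the range of $\bar G^{-1}$,
$$N\|\beta_1-\beta_2\|\le C\|G(\beta_1)-G(\beta_2)\|+C\|Z(\beta_1)-Z(\beta_2)\|.$$
Substituting this in (a) gives, for $M\ge1$,
$$\|G(\beta_1)-G(\beta_2)\|=O(Mk)\ \Longrightarrow\ \|Z(\beta_1)-Z(\beta_2)\|=O(\sqrt M\,s).\tag{A6}$$
So the left side of (A4) is $O(s)$. Now apply (A2) to
$$N\bar G(\hat\beta(q\pm b))=(q\pm b)T-Z(\hat\beta(q\pm b))+o(s).$$
This proves (A4) and the bound on $\hat U$. $\square$

We next construct the auxiliary planes. Let $M$ be a large constant and $q_j=\min I^++2Mbj$. Define
$$\xi_0=\beta(q_0),\qquad N\bar G(\xi_{j+1})=q_{j+1}T-Z(\xi_j).$$
If the right side divided by $N$ leaves the domain of $\bar G^{-1}$, put $\xi_{j+1}=\xi_j$.

Let $\mathcal F_j$ be generated by all the $z_i$, the nonregular responses, and the regular responses right-censored at $\max_{l\le j}z_i^\top\xi_l$. Then $G(\xi_j)$ and $\xi_{j+1}$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the censored responses are independent, and each has its original law conditioned to exceed its censoring point. This follows by induction, because each new censoring point is determined by the previous $\sigma$-field.

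Call an $\mathcal F_j$-measurable point $\gamma$ *admissible* if $\|\gamma-\xi_j\|\le CMb$ and $z^\top\gamma\ge z^\top\xi_j$ for every regular $z$. Below, $j$ ranges over the indices with $\operatorname{dist}(q_j,I)\le5Mb$.

**Lemma A3.** *Fix a deterministic list of $O(N)$ functions $\chi$ with $|\chi(z)|\le C\|z\|^2$, all vanishing at nonregular points. If $M$ is large enough, there are events $\Omega_j\in\mathcal F_j$ with $\mathbb P(\bigcap_j\Omega_j)\to1$ on which the following hold.*

*(a) $G(\xi_j)=q_jT+O(\sqrt M s)$. If $N\bar G(\gamma)=q'T-Z(\xi_j)+O(\sqrt Ms)$ with $|q'-q_j|\le5Mb$, then $\|\gamma-\xi_j\|\le CMb$ and*
$$z^\top(\gamma-\xi_j)=(q'-q_j)\,z^\top\beta'(q_j)+O(\sqrt M\,b)\quad\text{for all regular }z.\tag{A7}$$
*The constants do not depend on $M$.*

*(b) For admissible $\gamma_1,\gamma_2$ and every $\chi$ in the list,*
$$\sum_i\chi(z_i)\,\mathbb P(z_i^\top\gamma_1<Y_i\le z_i^\top\gamma_2\mid\mathcal F_j)=N\,\mathbb E\big[\chi(z)\mathbf 1_{z^\top\gamma_1<Y\le z^\top\gamma_2}\big]+o(s),$$
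*where the expectation is over $(z,Y)$ only. If $\gamma_2-\gamma_1=2b(v+o(1))$, this equals $k\{\mathbb E[f_{q_j}\chi\,(z^\top v)_+]+o(1)\}$.*

*(c) For admissible $\gamma$, $\ \mathbb E[Z(\gamma)\mid\mathcal F_j]=Z(\xi_j)+o(s)$.*

**Proof of Lemma A3.** Work on the event of Lemma A2. By induction, $\xi_l=\beta(q_l)+O(\sqrt{\log N/N})$ at every step.

Put $r_l=\|G(\xi_l)-q_lT\|$. The recursion gives $N\|\xi_{l+1}-\xi_l\|\le C(Mk+r_l)$ and $r_{l+1}=\|Z(\xi_{l+1})-Z(\xi_l)\|$. Therefore
$$r_{l+1}\le C\sqrt{(Mk+r_l)\log N}\le r_l/2+C\sqrt M s.$$
It follows that $r_l\le C\sqrt Ms$ for $l\ge\log_2N$. These initial steps cover an interval of levels of length $o(1)$.

For $\gamma$ as in (a),
$$\gamma-\xi_j=\{H_{q_j}^{-1}+\tilde O(b+N^{-1/2})\}\{(q'-q_j)T/N+O(\sqrt M\,bt)\}.$$
Regular points satisfy $t\|z\|\le C_0$ and $\|z\|\le C_0\log N$, so (A7) follows.

The same estimate applies to $\gamma=\xi_{l+1}$ at every step $l\ge\log_2N$. Since $z^\top\beta'\ge c$, the planes increase from that step on at all regular points, provided $M$ is large. The earlier planes lie below $\xi_j$ there as well, because their levels are smaller than $q_j$ by a fixed amount. Thus the censoring points at step $j$ are exactly $z_i^\top\xi_j$.

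The left side of (b) is consequently
$$\sum_i\mathbf 1_{Y_i>z_i^\top\xi_j}\ \chi(z_i)\,\frac{\big(\int_{z_i^\top\gamma_1}^{z_i^\top\gamma_2}f(y|z_i)\,dy\big)_+}{\int_{z_i^\top\xi_j}^\infty f(y|z_i)\,dy}.$$
By (C2), the denominators are bounded below, so each summand is $\tilde O(b)$.

Replace $\xi_j$ by $\beta(q_j)$ in the indicators and denominators. By Lemma A2(c), this changes $\tilde O(\sqrt N)$ indicators. It changes each denominator by $\tilde O(N^{-1/2})$. For deterministic $\gamma_1,\gamma_2$, the new sum has i.i.d. terms and the mean stated in (b). Hoeffding's inequality on a polynomial grid, together with Lipschitz continuity in $\gamma_1,\gamma_2$, gives a uniform error $\tilde O(b\sqrt N)=o(s)$. The second assertion of (b) follows from the Lipschitz continuity of $f$.

For (c), add to the list the coordinates of $wz$ restricted to regular points, and apply (b) with $\gamma_1=\xi_j$. The nonregular points contribute $o(s)$, by Lemma A2(c) and (A3).

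All these conclusions are $\mathcal F_j$-measurable. So are the bounds on $T$, $Z(\xi_j)$ and $\xi_j$, and the identity for the censoring points. Let $\Omega_j$ be the event that they all hold. $\square$

In the next proof, Lemma A3(b) is applied to a bounded number of deterministic functions for each $j$, restricted to regular points. By (A3), removing this restriction changes the limiting expectations by $o(1)$.

**Proof of Theorem 2.** Part (iii) follows from Lemma A1(a,d).

*Part (i).* By Lemma A1(c), it suffices to show that
$$\mathbb P\big(\mathcal J_q(\hat U(q))>1+2\delta_0\text{ for some }q\in I\big)\to0$$
for each $\delta_0\in(0,1/2)$. Work on the events of Lemmas A2 and A3, and suppose that such a $q$ exists. Choose $j$ with $q\in[q_{j+1},q_{j+2})$, and write $\hat\beta(q\pm b)=\xi_j+2by_\pm$ and $u=\hat U(q)$.

By (A6), both fitted points satisfy the hypothesis of Lemma A3(a). For large $M$, the triple $(y_-,y_+,u)$ therefore belongs to the deterministic set defined by
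$$\|y_\pm\|\le CM,\qquad \|u\|\le C,\qquad z^\top y_\pm\ge0\ \text{ for all regular }z,$$
$$\|y_+-y_--\beta'(q_j)-tu\|\le CMb,\qquad \mathcal J_{q_j}(u)>1+\delta_0.$$
The last condition uses Lemma A1(b) and the Lipschitz continuity of $\Phi$ in $q$.

Choose a $\delta$-net inside this set, with $\delta$ from Lemma A2. Its cardinality is bounded in $n$. By (A4) and Lemma A2(b), some net point, again denoted $(y_-,y_+,u)$, satisfies
$$\|X+sH_{q_j}u\|\le C\epsilon s,\qquad X=Z(\xi_j+2by_+)-Z(\xi_j+2by_-).\tag{A8}$$

Fix a net point. Lemma A1(b) provides $\|\vartheta\|\le B$ with $\Phi_{q_j}(u,\vartheta)>1+\delta_0$. On $\Omega_j$, we have $\mathbb E[X|\mathcal F_j]=o(s)$. After conditional centring, $X$ is a sum of independent centred Bernoulli variables multiplied by $\operatorname{sgn}(z_i^\top(y_+-y_-))w_iz_i$.

A centred Bernoulli variable with parameter $\pi$ has cumulant generating function at most $\pi\phi$. Lemma A3(b), applied to $\chi=t^{-2}\phi(\pm tw\vartheta^\top z)$, therefore gives
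$$\log\mathbb E[e^{t\vartheta^\top X}\mid\mathcal F_j]\le L\{-\vartheta^\top H_{q_j}u-\Phi_{q_j}(u,\vartheta)+o(1)\}.$$
On the event (A8), $t\vartheta^\top X\ge L(-\vartheta^\top H_{q_j}u-CB\epsilon)$. So (A8) has conditional probability at most $e^{-(1+\delta_0/2)L}$ when $\epsilon$ is small. There are at most $1/b=e^L$ indices $j$, and a union bound proves (i).

*Part (ii).* Fix $\epsilon\in(0,1)$. Consider the indices $j$ whose midpoint $q=(q_j+q_{j+1})/2$ lies in $I_0$. There are at least $ce^L/M$ of them. By Lemma A1(c), there is $\delta_0>0$ such that we can choose $u$ within $\epsilon$ of $u_n(q)$ with $\mathcal J_q(u)\le1-\delta_0$.

Let $v$ and $g$ be as in (A1). On regular points, $c\le g\le C$ and $|g-1|\le Ct\|z\|$. Put
$$\omega_\pm=\mathbb E[f_q\,(z^\top v)_\pm\,(g-1)wz]=O(t).$$
By (A1), $\omega_+-\omega_-=\mu-H_qv=-tH_qu$. On $\Omega_j$, define $\mathcal F_j$-measurable targets $\gamma_\pm$ by
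$$N\bar G(\gamma_\pm)=(q\pm b)T-Z(\xi_j)-k\omega_\pm.$$
By (A2),
$$(\gamma_+-\gamma_-)/(2b)=V(q)+tu+o(t)=v+o(1).\tag{A9}$$
By (A7), for large $M$, every point within $s/N$ of $\gamma_\pm$ defines a plane lying between those of $\xi_j$ and $\xi_{j+1}$ at all regular $z$.

We now change the conditional law given $\mathcal F_j$. For each censored response, multiply its density by $g(z_i)$ between $z_i^\top\gamma_-$ and $z_i^\top\gamma_+$, and renormalize. Call the resulting product law $\mathbb Q$.

Let $\pi_i=\tilde O(b)$ be the original conditional probability of that interval. The normalizing constant is $1+\pi_i(g(z_i)-1)=1+\tilde O(bt)$. By Lemma A3(b) with $\chi=\psi(g)/t^2$, and by (A1), the relative entropy of $\mathbb Q$ is
$$\sum_i\pi_i\psi(g(z_i))+\tilde O(Nb^2t^2)=k\,\mathcal I_q(v)+o(L)\le(1-\delta_0+o(1))L.\tag{A10}$$

The modified interval lies below $z_i^\top\gamma_+$ when $z_i^\top(\gamma_+-\gamma_-)>0$, and above it otherwise. The reverse holds for $\gamma_-$. Lemma A3(b) with $\chi=(g-1)wz/t$ therefore shows that the change of law shifts the mean of $G(\gamma_\pm)$ by $k\omega_\pm+o(s)$. The renormalization contributes only $\tilde O(Nb^2t)=o(s)$. With Lemma A3(c), this gives
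$$\mathbb E_{\mathbb Q}G(\gamma_\pm)=(q\pm b)T+o(s).$$

For a unit vector $\mathbf e$, put
$$S_\pm(\mathbf e)=\mathbf e^\top\{G(\gamma_\pm+\epsilon s\,\mathbf e/N)-(q\pm b)T\}.$$
The quantity $\mathbf e^\top\{G(\gamma_\pm+\epsilon s\mathbf e/N)-G(\gamma_\pm)\}$ is the sum of $w_i|z_i^\top\mathbf e|$ over the responses between the two planes. Since $g\ge c$, Lemma A3(b) with $\chi=w|z^\top\mathbf e|$ gives $\mathbb E_{\mathbb Q}S_\pm(\mathbf e)\ge2c_2\epsilon s$ for a constant $c_2>0$. With $\chi=\|z\|^2$, it gives $\operatorname{Var}_{\mathbb Q}S_\pm(\mathbf e)\le CMk=o(s^2)$.

Fix a finite net of the unit sphere. Let $E_j\subset\Omega_j$ be the event that $S_\pm(\mathbf e)\ge c_2\epsilon s$ for both signs and all $\mathbf e$ in the net. Then $E_j\in\mathcal F_{j+1}$, and $\mathbb Q(E_j)\to1$ by Chebyshev's inequality.

For any two laws, $\log\mathbb P(E)\ge-\{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2\}/\mathbb Q(E)$. Together with (A10), this yields
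$$\mathbb P(E_j\mid\mathcal F_j)\ge e^{-(1-\delta_0/2)L}\quad\text{on }\Omega_j.$$
Successive conditioning gives
$$\mathbb P\Big(\bigcap_j(\Omega_j\setminus E_j)\Big)\le\big(1-e^{-(1-\delta_0/2)L}\big)^{ce^L/M}\to0.$$
So some $E_j$ occurs with probability tending to one.

On the event of Lemma A2, the vector in braces in $S_\pm(\mathbf e)$ is $O(\sqrt Ms)$. Apply Lemma A2(b) with tolerance $c_2\epsilon/4$, and take the net fine enough. Then $E_j$ implies $S_\pm(\mathbf e)>0$ for every unit vector $\mathbf e$. By convexity,
$$\|\hat\beta(q\pm b)-\gamma_\pm\|\le\epsilon s/N=2b\epsilon t.$$
Now (A9) gives $\|\hat U(q)-u_n(q)\|\le3\epsilon+o(1)$. Since $\epsilon$ is arbitrary, (ii) follows. $\square$
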